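# TIME AVERAGING CAN MAKE DIFFUSION-GUIDED IMITATION EXPONENTIALLY HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Diffusion-Guided Adversarial Imitation Learning (DGAIL) matches the expert's state occupancy, averaged over an episode, using a frozen score network and a vector-field discriminator. Its guarantee contains an optimization error that is left unbounded. We study how much interaction it takes to reduce this error when the dynamics are unknown and every episode starts from the initial distribution. Suppose that the prior is the exact expert score, the finite policy class $\Pi$ contains the expert, and the finite discriminator class $\mathcal F$ contains the optimal field of every policy in $\Pi$. With $A$ actions and horizon $H$, we construct instances with $|\mathcal F|=2$ and $|\Pi|\le A^H$ on which **every algorithm needs $A^{\Omega(H)}$ episodes to bring its expected imitation gap below 0.99**, for a cost in $[0,1]$. For a small fixed gap $\epsilon$, the worst-case exponent is $(1-\Theta(\epsilon))H$, as for random exploration. The cause is the uniform average over time. If the same assumptions hold for the discounted occupancy with effective horizon $H$, or for the time-stamped occupancy, a new algorithm reaches gap $\epsilon$ in any MDP with $\widetilde O(H^3(A+H)\epsilon^{-2}\log(|\Pi||\mathcal F|))$ episodes. It needs neither Bellman completeness nor coverage, though it need not be computationally efficient. Finally, a near-linear dependence on $A$ at every accuracy requires time weights that are geometric from the second step on.

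## 1 INTRODUCTION

Imitation from states alone is attractive because expert actions are often unrecorded. It also makes interaction necessary, since the learner has to discover which actions produce the demonstrated states. Adversarial methods do this by matching occupancy measures (Ho & Ermon, 2016), and recent methods compare occupancies through the scores of their diffused versions (Wu et al., 2025). DGAIL (Anonymous, 2027) writes this comparison as a game with unbiased policy gradients. It bounds the divergence of the learned policy by three approximation errors and an optimization error $\epsilon_{\rm opt}$. The whole cost of interacting with the environment sits in this last term.

It is natural to hope that $\epsilon_{\rm opt}$ can be replaced by a polynomial rate once the approximation errors vanish. An exact score tells the learner where the expert goes, and expert states can remove the need for exponential exploration (Sun et al., 2019). We show that no such rate exists. Our main observation is that a uniform average counts early and late visits equally, so the information they carry can cancel. We arrange for it to cancel throughout a long combination lock, under every policy in the class. The end of the episode then cuts off only the late visits. The occupancy thus shows whether the lock was opened, but not how to open it.

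From this mechanism we obtain an exponential lower bound for any fixed gap below one, and a lower bound close to the cost of random exploration for small gaps. Both hold at arbitrary noise levels, even if the learner also receives exponentially many state-only expert trajectories. We then show that discounting removes the obstruction. When the prior and discriminator class are accurate for the discounted occupancy, an algorithm that we call **Occupancy Filling** imitates with polynomially many episodes and $\widetilde O(H)$ policy updates. A time-stamped version covers the original episodic problem. To our knowledge, this is the first exponential separation between averaged and discounted occupancy matching. It is also the first polynomial guarantee for state-only imitation under policy and occupancy realizability alone.

## 2 RELATED WORK

**Imitation from states.** FAIL (Sun et al., 2019) matches the expert one time step at a time. Its guarantee requires a discriminator class that is approximately closed under the expert's Bellman operator. Kidambi et al. (2021) use a model class, and Xu et al. (2024) use Bellman completeness and a structural condition for exploration. Wu et al. (2025), like DGAIL, leave the error of policy optimization as a parameter. On the negative side, Espinosa-Dice et al. (2025) treat experts outside the policy class. Song et al. (2024) give evidence of hardness when per-step state data are not generated by a policy. In our lower bounds the expert is realizable, its occupancy is known exactly, and the discriminator is exact for the whole class.

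**Exploration with function approximation.** Combination locks concealed by a random decoder are a standard source of lower bounds (Sekhari et al., 2021; Jia et al., 2023; Krishnamurthy et al., 2025), and we borrow this device. The new difficulty is to give away the occupancies of all policies in the class without giving away the decoder. Our upper bound shows that this cannot produce hardness in the usual layered MDPs, where the state reveals the time. The closest positive result is that of Amortila et al. (2024), who combine realizable density ratios with a realizable optimal value function and coverability (Xie et al., 2023). We need neither of the last two conditions. Our algorithm shares the idea of clipping occupancies with that work and with Huang et al. (2023). It also uses the one-step importance weighting of FAIL and the test sets of Yatracos (1985).

## 3 PRELIMINARIES

### 3.1 MARKOV DECISION PROCESS AND WEIGHTED OCCUPANCY

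An MDP has states $\mathcal S\subseteq\mathbb R^d$, a set $\mathcal A$ of $A\ge2$ actions, a time-homogeneous kernel $P$ and an initial distribution $\mu$. Let $\rho_{\pi,h}$ be the law of the $h$-th state under a policy $\pi$. Given probability weights $w=(w_h)_{h\ge1}$, the occupancy of $\pi$ is

$$\rho_\pi=\sum_{h\ge1}w_h\,\rho_{\pi,h}.$$

Fix an integer $H\ge2$. DGAIL uses the *uniform* weights $w_h=1/H$ for $h\le H$. The *discounted* weights are $w_h=(1-\gamma)\gamma^{h-1}$, where $0<\gamma\le1-1/H$.

The expert $\pi_E$ has occupancy $\rho_E$. For a cost $c:\mathcal S\to[0,1]$, write $\rho(c)=\int c\,d\rho$. The *imitation gap* of $\pi$ is $\rho_\pi(c)-\rho_E(c)$, which is at most $\mathrm{TV}(\rho_\pi,\rho_E)$. The Hellinger distance is given by $D_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $\mathrm{TV}\le D_H$.

### 3.2 THE DGAIL OBJECTIVE AND EXACT INSTANCES

Fix any nonempty set of noise levels $t$ with $\alpha_t,\sigma_t>0$. Let $s_{\pi,t}$ be the score of $x_t=\alpha_ts+\sigma_t\varepsilon$, where $s\sim\rho_\pi$ and $\varepsilon\sim\mathcal N(0,I)$. Given a frozen prior $s_\psi$, DGAIL solves

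$$\min_{\pi\in\Pi}\ \max_{f\in\mathcal F}\ \mathbb E_{t,x_t}\big[2f^\top s_\psi+2\nabla\cdot f-\|f\|^2\big].$$

If $s_\psi$ is the expert score, the best field is $f_\pi^\star=s_{E,t}-s_{\pi,t}$. Its value is the diffusion Fisher divergence $D_F(\rho_\pi\|\rho_E)=\mathbb E\|f^\star_\pi\|^2$. Corollary 1 of Anonymous (2027) states that

$$D_F(\rho_{\hat\pi}\|\rho_E)\le 2B_f(\hat\pi)\,\epsilon_{\rm score}(\hat\pi)+\epsilon_{\rm score}(\pi_E)^2+\epsilon_{\mathcal F}(\hat\pi)^2+2\epsilon_{\rm H}+\epsilon_{\rm opt}.\tag{1}$$

Here $B_f$ bounds the size of the fields. The errors come from the prior, the discriminator class, the estimation of $\nabla\cdot f$, and the suboptimality of $\hat\pi$ in the game.

**Definition 1.** An instance is *exact* if:

- $\Pi$ is a finite class of stationary policies that contains $\pi_E$;
- $s_\psi(\cdot,t)=s_{E,t}$ at every noise level;
- $\mathcal F$ is finite and contains $f_\pi^\star$ for every $\pi\in\Pi$.

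On an exact instance, with $\nabla\cdot f$ computed exactly, only $\epsilon_{\rm opt}$ remains in (1).

**Proposition 1.** *On an exact instance, $s_\psi$ and $\mathcal F$ determine $\rho_E$ and a set $\mathcal D$ of at most $|\mathcal F|$ distributions that contains $\rho_\pi$ for every $\pi\in\Pi$.*

The proof is in Appendix A.

### 3.3 THE LEARNING PROTOCOL

The learner knows $\Pi$, $\mathcal F$ and $s_\psi$ in full and has unlimited computation. It runs $N$ adaptively chosen episodes, each starting from $\mu$, and returns a policy $\hat\pi$. In our lower bounds it also knows the cost and receives $N$ complete state-only expert trajectories. It may run and return randomized, history-dependent policies outside $\Pi$. Our upper bounds use neither the cost nor the trajectories, and return a member of $\Pi$.

## 4 METHOD: HIDING AND FILLING AN OCCUPANCY

### 4.1 HIDING A BIT IN THE TIME AVERAGE

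A *lock network* of length $n$ has a finite set of locations. A latent state is a pair $(v,b)$ of a location and a bit $b\in\{\pm1\}$. Some locations are grouped into disjoint *locks* $(v_1,\dots,v_n)$. A lock can be entered only at $v_1$, including at the start of an episode. All locks share a secret word $\theta\in\mathcal A^n$, and the latent dynamics are as follows.

- At $v_j$, the action $\theta_j$ keeps the bit. Any other action replaces it by a fresh uniform bit.
- If $j<n$, the agent moves to $v_{j+1}$ with the resulting bit. If $j=n$, the law of the next latent state depends only on the lock and the resulting bit.
- Outside the locks, the law of the next latent state depends only on the current one.

Only the first rule involves $\theta$, and the initial law does not.

The locations $v_2,\dots,v_n$ of each lock are *hidden*, and all others are *open*. Let $m=\lceil2\log_2(2nA^n)\rceil$. Let $\phi:\{\pm1\}^m\to\{\pm1\}$ be a secret decoder that takes each value equally often. On arriving at $(v,b)$, the agent observes the state $(v,x)$. The *tag* $x$ is uniform on $\{x:\phi(x)=b\}$ if $v$ is hidden, and on $\{x:x_1=b\}$ if $v$ is open. Since $(v,x)$ determines $b$, this is a time-homogeneous MDP. Writing $v$ in binary places its states in a hypercube.

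For $u\in\mathcal A^n$, let $\pi_u$ play $u_j$ at the $j$-th location of every lock and a fixed action elsewhere. We take $\Pi=\{\pi_u\}$ and $\pi_E=\pi_\theta$. The network is *balanced* if, under every $\pi_u$, the two bits have equal occupancy at every hidden location.

**Lemma 1.** *In a balanced network, $\rho_{\pi_\theta}=\rho_{\rm keep}$ and $\rho_{\pi_u}=\rho_{\rm mix}$ for all $u\ne\theta$, where $\rho_{\rm keep}$ and $\rho_{\rm mix}$ do not depend on $(\theta,\phi)$. Hence one prior and one class $\mathcal F=\{0,f^\star\}$ make the instance exact for every $(\theta,\phi)$.*

**Lemma 2.** *Suppose that every episode of a balanced network enters locks at most $J$ times. Let $c$ depend only on the location and, at open locations, on the bit. If $\theta$ and $\phi$ are independent and uniform, then every learner satisfies*

$$\mathbb E\,\rho_{\hat\pi}(c)\ \ge\ \rho_{\rm mix}(c)-\frac{2(N+1)J}{A^n}.$$

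Both lemmas are proved in Appendix A.

**Why balance does not force equal occupancies.** Suppose that half of the episodes enter a lock at once with bit $+1$. The other half wait, and enter with bit $-1$ when only $n$ steps remain. The two groups balance inside the lock, but only the first has time to leave it. After the lock, the expert therefore shows only $+1$, whereas every other policy in $\Pi$ shows a uniform bit. This gives a gap of up to $1/4$. To approach one, we send the early and late visits across a grid of locks at right angles, as in a cross-flow heat exchanger. Mixing at every crossing then nearly swaps the two streams.

### 4.2 TRAINING OBJECTIVE AND ALGORITHM UNDER DISCOUNTING

Now take discounted weights. For a stationary policy with state kernel $P_\pi$, define an operator on finite measures by

$$\mathcal T_\pi\xi=(1-\gamma)\mu+\gamma\,\xi P_\pi .$$

It is monotone, and $\mathcal T_\pi\rho_\pi=\rho_\pi$. We write $|\xi|$ for total mass, and $\wedge,\vee$ for the minimum and maximum of measures.

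The algorithm receives an estimate $\bar\rho$ of $\rho_E$ and a finite set $\mathcal D$ of candidate occupancies. We identify these with fixed, everywhere-defined densities relative to their sum, and put $B_\nu=\{\nu>\bar\rho\}$. The algorithm maintains a measure $\xi\le\bar\rho$, the part of the target that it knows how to reach. One expert step from $\xi$ cannot overflow the target. The next lemma shows that any policy that avoids overflow either imitates well or enlarges $\xi$.

**Lemma 3.** *Let $\nu$ and $\bar\rho$ be distributions, let $\xi\le\bar\rho$ be a measure, and put $\xi'=\xi\vee(\nu\wedge\bar\rho)$. For every stationary policy $\pi$,*

$$(1-\gamma)\,\mathrm{TV}(\nu,\bar\rho)\le\gamma\big(|\xi'|-|\xi|\big)+\big[\mathcal T_\pi\xi(B_\nu)-\bar\rho(B_\nu)\big]+2\,\mathrm{TV}(\nu,\rho_\pi).\tag{2}$$

The proof is in Appendix D. The bracket in (2) involves a single transition, so it can be estimated for all policies at once. It is our training objective.

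**Algorithm 1: Occupancy Filling** (batch size $K$, number of rounds $R$)

Set $\xi_0=0$, and let $\hat\mu$ be the empirical law of $K$ initial states. For $r=1,\dots,R$:

1. Choose $\pi_r\in\arg\min_{\pi\in\Pi}\max_{\nu\in\mathcal D}\{\widehat{\mathcal T}_{r-1}(\pi,B_\nu)-\bar\rho(B_\nu)\}$, where
$$\widehat{\mathcal T}_{r-1}(\pi,B)=(1-\gamma)\hat\mu(B)+\frac\gamma K\sum_{i<r}\ \sum_{(s,a,s')\in\mathcal Z_i}g_i(s)\,A\,\pi(a\mid s)\,\mathbf 1\{s'\in B\}.$$
2. Draw $K$ states from $\rho_{\pi_r}$. Fit $\nu_r\in\mathcal D$ to them with the Hellinger estimator recalled in Appendix D.2.
3. Set $\xi_r=\xi_{r-1}\vee(\nu_r\wedge\bar\rho)$ and $g_r=(\xi_r-\xi_{r-1})/\nu_r\in[0,1]$, with $0/0=0$.
4. Draw a fresh batch $\mathcal Z_r$ of $K$ triples with $s\sim\rho_{\pi_r}$, $a$ uniform and $s'\sim P(\cdot\mid s,a)$.

Return the $\pi_r$ for which $\mathrm{TV}(\nu_r,\bar\rho)$ is smallest.

A state from $\rho_\pi$ is obtained by running $\pi$ to a random step $h\sim w$. The algorithm therefore uses $(2R+1)K$ episodes, each of expected length at most $H+1$.

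### 4.3 THEORETICAL ANALYSIS

We show that (i) uniform weights make even very weak imitation exponentially hard (Thm. 1); (ii) accurate imitation then costs nearly as much as random exploration (Thm. 2); (iii) discounted or time-stamped occupancies give polynomial bounds (Thm. 3, Cor. 1); and (iv) geometric weights are essentially the only ones with near-linear cost in $A$ (Thm. 4).

A *lock family of length $n$* is the set of instances obtained from one balanced network as $(\theta,\phi)$ varies, together with a fixed cost. By Lemma 1, its members are exact and share the same $s_\psi$, $\Pi$ and $\mathcal F$, with $|\Pi|=A^n$ and $|\mathcal F|\le2$.

**Theorem 1.** *Take uniform weights, $\beta\in(0,1)$ and $n=\lfloor\beta^3H/216\rfloor\ge1$. There is a lock family of length $n$, in dimension $d=O(H\log A)$, such that every learner with*

$$N+1\le\beta^3A^n/288$$

*has expected imitation gap at least $1-\beta$ on some member. In every member, all policies satisfy $\rho_\pi\le(18/\beta^2)\,\rho_E$.*

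Appendix B gives the proof.

In particular, a learner that returns a member of $\Pi$ misses the expert with probability at least $1-\beta$. Its $\epsilon_{\rm opt}$ is then the largest possible over $\Pi$, although every other term in (1) is zero. The last sentence of the theorem shows that this happens even though the expert's occupancy covers every policy.

**Theorem 2.** *Take uniform weights.*

*(a) Let $\epsilon\in(0,1/8)$ and $n=\lfloor(1-8\epsilon)H\rfloor\ge1$. There is a lock family of length $n$ such that every learner with $N+1\le\epsilon A^n/2$ has expected gap at least $\epsilon$ on some member.*

*(b) Let $0\le n<H$ and $\kappa,\delta\in(0,1)$. On any exact instance, $O(A^n\kappa^{-2}\log(2|\Pi||\mathcal F|/\delta))$ uniformly random episodes suffice to find, with probability $1-\delta$, a policy with $\mathrm{TV}(\rho_{\hat\pi},\rho_E)\le1-(n+1)/H+2\kappa$.*

Appendix C gives the proof.

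Part (b) is importance sampling in the manner of Kearns et al. (1999). With $n=\lfloor(1-\epsilon/2)H\rfloor$ and $\kappa=\epsilon/4$, it reaches gap $\epsilon$. For fixed $\epsilon$ and growing $H$, the optimal exponent of $A$ thus lies between $(1-8\epsilon)H$ and $(1-\epsilon/2)H$, up to lower-order terms.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Take discounted weights, any MDP, and a finite class $\Pi$ of stationary policies containing $\pi_E$. For $\epsilon,\delta\in(0,1)$, put*

$$R=\lceil H\log(4/\epsilon)\rceil+H,\qquad \ell=\log\frac{8R|\Pi||\mathcal D|}{\delta},\qquad K=\Big\lceil\frac{CH^2(A+R)\,\ell}{\epsilon^2}\Big\rceil .$$

*Suppose that $D_H(\bar\rho,\rho_E)\le\eta$ and $\min_{\nu\in\mathcal D}D_H(\nu,\rho_\pi)\le\eta$ for all $\pi\in\Pi$, where $\eta\le\epsilon/(CH\sqrt R)$. Then Algorithm 1 returns a policy with $\mathrm{TV}(\rho_{\hat\pi},\rho_E)\le\epsilon$ with probability at least $1-\delta$.*

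**Corollary 1.** *Suppose that an instance is exact for discounted weights, or is exact for uniform weights after the step index is appended to the state. Then*

$$\widetilde O\Big(\frac{H^3(A+H)}{\epsilon^2}\,\log\frac{2|\Pi||\mathcal F|}{\delta}\Big)$$

*episodes suffice, with probability $1-\delta$, to reach gap at most $\epsilon$ under those weights for all costs simultaneously. Here $\widetilde O$ hides logarithms of $H$ and $1/\epsilon$.*

Appendix D proves both statements.

The corollary makes the same assumptions as Theorem 1, but about a different occupancy. The prior and discriminator must be accurate for that occupancy, so discounting the policy update alone is not enough. In the instances of Theorem 1, the time-stamped occupancy depends on the decoder $\phi$. The uniform average erases exactly this information.

**Theorem 4.** *Let $w$ be any weights and let $n\ge1$. Suppose that no nonzero $(q_0,\dots,q_{n-1})$ satisfies $\sum_{i}q_iw_{h+i}=0$ for all $h\ge2$. Then there is $\epsilon>0$, depending only on $w$ and $n$, with the following property. For every $A$ there is a lock family of length $n$ such that every learner with $N+1\le\epsilon A^n/2$ has expected gap at least $\epsilon$ on some member.*

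Appendix C gives the proof.

With $n=1$, the theorem shows that the linear dependence on $A$ in Theorem 3 is necessary. With $n=2$, it shows that order $A^2$ episodes are needed unless $w_2,w_3,\dots$ is a geometric sequence. If the weights satisfy no linear recurrence, as for $w_h\propto h^{-2}$, then no fixed power of $A$ suffices at all accuracies.

## 5 CONCLUSION

The optimization error in the DGAIL guarantee admits no general polynomial bound, even with a perfect prior and a perfect discriminator class. The same assumptions do give a polynomial bound when they concern the discounted or time-stamped occupancy. Our hard instances are worst-case constructions with stochastic dynamics and exponentially many states, and the lower bounds do not cover learners that can reset to visited states. Our algorithm is statistically efficient, but it evaluates densities and solves a minimax problem over $\Pi\times\mathcal D$. Two quantitative questions remain. For gap $1-\beta$, our bounds place the exponent between orders $\beta^3H$ and $\beta H$. We also do not know whether the recurrence order in Theorem 4 has a matching upper bound for general weights.

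## A PROOFS OF PROPOSITION 1 AND LEMMAS 1 AND 2

### A.1 PROOF OF PROPOSITION 1

We use the identifiability argument of Anonymous (2027, Thm. 1). At any noise level, the diffused density is smooth and positive, so its score determines it. Its characteristic function is $\hat\rho(\alpha_t\omega)e^{-\sigma_t^2\|\omega\|^2/2}$, which determines $\rho$. Thus $s_\psi$ determines $\rho_E$, and each field $s_\psi-f$ is the diffused score of at most one distribution. Let $\mathcal D$ collect these distributions over $f\in\mathcal F$. It contains $\rho_\pi$ because $s_\psi-f_\pi^\star=s_{\pi,t}$. ∎

### A.2 PROOF OF LEMMA 1 (TWO OCCUPANCIES)

Call the sequence of locations and open bits the *visible process*. Under $\pi_\theta$, each completed lock outputs its entry bit. Under $\pi_u$ with $u\ne\theta$, it outputs a fresh uniform bit. The visible process therefore has one of two laws, $\mathbb P_{\rm keep}$ and $\mathbb P_{\rm mix}$, and neither depends on $(\theta,\phi)$.

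This law determines the occupancy of every open state and the total occupancy of every hidden location. By balance, the tag at a hidden location is an equal mixture of the uniform laws on $\phi^{-1}(+1)$ and $\phi^{-1}(-1)$. That mixture is uniform on $\{\pm1\}^m$. So the visible law determines the entire occupancy.

Finally, let $s_\psi$ be the diffused score of $\rho_{\rm keep}$, and let $f^\star$ be $s_\psi$ minus the diffused score of $\rho_{\rm mix}$. ∎

### A.3 PROOF OF LEMMA 2 (INDISTINGUISHABILITY)

Put $\zeta=(N+1)J/A^n$. We may assume $\zeta\le1$. Consider the experiment consisting of the $N$ demonstrations, the $N$ training episodes, and one test episode of $\hat\pi$. The test cost $Y=\sum_hw_hc(s_h)$ lies in $[0,1]$ and has mean $\mathbb E\rho_{\hat\pi}(c)$. We modify the experiment twice.

**Removing the decoder.** In the first modification, the latent dynamics are unchanged, but tags at hidden locations are independent and uniform on $\{\pm1\}^m$. At most $Q=(2N+1)Jn$ such tags are drawn.

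In the original experiment, condition on everything except $\phi$ up to the moment before the $i$-th hidden tag is drawn. This includes $\theta$ and all latent bits so far, the current one among them. The decoder enters the likelihood of this record only through the earlier hidden tags. Each contributes a factor $2^{1-m}$ if it agrees with its bit, and zero otherwise. So $\phi$ is conditionally uniform over the decoders consistent with the earlier hidden pairs of tag and bit.

This conditional law is invariant under permutations of the tags not yet used at hidden locations. Consequently, the new tag repeats an earlier hidden tag with probability at most $2(i-1)/2^m$, and is otherwise uniform over the unused tags. A uniform tag has the same two properties. The two draws can thus be coupled to differ with probability at most $2(i-1)/2^m$. Summing over $i$, the experiments can be coupled to differ with probability at most $Q^2/2^m\le\zeta^2$.

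**Removing the word.** In the first modification, observations at hidden locations are independent of the bits. We may therefore postpone the coin flips in a lock until its end. The lock outputs its entry bit if the $n$ actions played spell $\theta$, and a fresh uniform bit otherwise.

In the second modification, every lock in the training and test episodes outputs a fresh uniform bit. The demonstrations are unchanged. The two modifications can be coupled to agree until the learner first completes a lock with the word $\theta$.

The demonstrations contain no actions, and their law does not depend on $\theta$. In the second modification, the learner's entire record is therefore independent of $\theta$. It contains at most $(N+1)J$ words, so one of them equals $\theta$ with probability at most $\zeta$.

In the second modification, the visible process of the test episode has law $\mathbb P_{\rm mix}$ whatever the actions are. Hence $Y$ has mean $\rho_{\rm mix}(c)$ there. The two modifications change its mean by at most $\zeta^2+\zeta\le2\zeta$. ∎

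## B PROOF OF THEOREM 1: THE CROSSING NETWORK

**Construction.** Let $k=\lceil8/\beta^2\rceil\le9/\beta^2$ and $L=H-4kn$. Then $kn/H\le\beta/24$, so $L\ge H/2$.

Place a lock at each cell $(i,j)$ of a $k\times k$ grid, and add an open corridor of $L$ locations. In the grid, read the bit $+1$ as "east" and $-1$ as "north".

- An episode starts at cell $(1,j)$ with bit $+1$, where $j$ is uniform.
- After lock $(i,j)$, output $+1$ leads to $(i+1,j)$ and output $-1$ leads to $(i,j+1)$. The agent enters the next lock with that bit.
- An agent that leaves the grid enters the corridor. Its bit is flipped with probability $\beta/8$ on entry, and is then kept while it moves along the corridor.
- After the corridor, the agent enters cell $(i,1)$ with bit $-1$, where $i$ is fresh and uniform.

The cost is one in the corridor when the bit is $-1$, and zero elsewhere. There are $k^2n+L\le2H^2$ locations, so $d=m+O(\log H)=O(H\log A)$.

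**Every episode makes exactly two passes.** A pass through the grid visits between $1$ and $2k-1$ locks. The second pass therefore ends by step $2(2k-1)n+L\le H$. A third could begin only after step $2n+2L>H$. In particular, we may take $J=4k$.

**Balance.** Fix $\pi_u$. Each lock preserves its entry bit with probability $q$, where $q=1$ if $u=\theta$ and $q=1/2$ otherwise. Let $e^\pm_{i,j}$ be the expected number of entries into $(i,j)$ with bit $\pm1$ during an episode. Since there are exactly two passes and both are completed,

$$e^+_{1,j}=e^-_{i,1}=\frac1k,\qquad e^+_{i+1,j}=q\,e^+_{i,j}+(1-q)\,e^-_{i,j},\qquad e^-_{i,j+1}=(1-q)\,e^+_{i,j}+q\,e^-_{i,j}.$$

Induction on $i+j$ gives $e^\pm_{i,j}=1/k$ for all cells. Each step inside a lock keeps or redraws the bit, so the two counts remain equal at every position. Under uniform weights, occupancy is the expected count divided by $H$. The network is therefore balanced.

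**The expert's cost.** The expert first crosses $k$ locks going east. It then spends $L$ steps in the corridor, with bit $-1$ with probability $\beta/8$. It next crosses $k$ locks going north, after which $2kn$ steps remain. Thus

$$\rho_{\rm keep}(c)\le\frac\beta8+\frac{2kn}H\le\frac{5\beta}{24}.$$

**The cost of mixing.** Under $\mathbb P_{\rm mix}$, the first pass follows independent fair east and north steps. In an infinite sequence of such steps, let $G$ count the north steps before the $k$-th east step. It has mean $k$ and variance $2k$. A walk from $(1,j)$ leaves through the east side exactly when $G\le k-j$. The probability of an east exit is therefore

$$\frac1k\sum_{j=1}^k\Pr(G\le k-j)=\frac{\mathbb E(k-G)_+}{k}=\frac{\mathbb E|G-k|}{2k}\le\frac1{\sqrt{2k}}\le\frac\beta4 .$$

A north exit without a flip incurs cost one for $L$ steps. Hence

$$\rho_{\rm mix}(c)\ge\Big(1-\frac\beta4\Big)\Big(1-\frac\beta8\Big)\Big(1-\frac\beta6\Big)\ge1-\frac{13\beta}{24}.$$

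**Conclusion.** The two costs differ by at least $1-3\beta/4$. The assumption on $N$ gives $2(N+1)J/A^n\le8k\beta^3/288\le\beta/4$. By Lemma 2, the expected gap averaged over $(\theta,\phi)$ is at least $1-\beta$, so it is at least this large on some member.

For coverage, note that any policy visits each latent state at most twice. The expert's expected count is $1/k$ at each latent grid state and at least $\beta/8$ at each latent corridor state. Given the latent state, the law of the tag is the same for all policies. So $\rho_\pi/\rho_E\le\max\{2k,16/\beta\}\le18/\beta^2$. ∎

*Remark 1 (Stochastic policies).* We may enlarge $\Pi$ to all policies whose action distribution depends only on the position $j$ within a lock, as a policy-gradient method would. The balance computation holds with $q=\frac12(1+\prod_j\pi(\theta_j\mid j))$. All optimal fields then lie in a known one-parameter family, and the lower bound is unchanged.

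## C PROOFS OF THEOREMS 2 AND 4

### C.1 THE DELAY NETWORK

Fix weights $w$, integers $n,L\ge1$, and a finitely supported real sequence $(\lambda_\tau)_{\tau\ge0}$ with $\sum_\tau|\lambda_\tau|=1$. Put

$$a_j=\sum_{\tau\ge0}\lambda_\tau w_{\tau+j}.$$

The locations are consecutive integers. The agent moves from $j$ to $j+1$ until it is absorbed at $n+L+1$. Locations $1,\dots,n$ form the only lock, so $J=1$. Elsewhere the bit is carried along unchanged. With probability $|\lambda_\tau|$, the episode starts at location $1-\tau$ with bit $\operatorname{sign}\lambda_\tau$.

Such an episode visits location $j\in\{1,\dots,n+L\}$ exactly at step $\tau+j$. Consider the occupancy of $(j,+1)$ minus that of $(j,-1)$ under $\pi_u$. It equals $a_j$ if $u$ agrees with $\theta$ at all lock positions before $j$, and zero otherwise. The network is therefore balanced whenever

$$a_2=\dots=a_n=0.\tag{3}$$

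Let the cost be one at $(j,b)$ if $n<j\le n+L$ and $b\,a_j<0$, and zero otherwise. The total occupancy of each location is the same for all policies, so

$$\rho_{\rm mix}(c)-\rho_{\rm keep}(c)=\frac12\sum_{j=n+1}^{n+L}|a_j|.\tag{4}$$

Suppose that (3) holds and that (4) is at least $2\epsilon$. By Lemma 2, every learner with $N+1\le\epsilon A^n/2$ then has expected gap at least $\epsilon$ on some member.

### C.2 PROOF OF THEOREM 2

For (a), take $L=H-n\ge8\epsilon H$, $\lambda_0=\frac12$ and $\lambda_L=-\frac12$. Then $a_j=\frac12(w_j-w_{L+j})$. This is zero for $j\le n$ and equals $1/(2H)$ for $n<j\le H$. So (3) holds, and (4) equals $L/(4H)\ge2\epsilon$.

For (b), take $\mathcal D$ from Proposition 1 and let $B_\nu=\{\nu>\rho_E\}$. Define the partial occupancy $\rho'_\pi=\frac1H\sum_{h\le n+1}\rho_{\pi,h}$. In a uniformly random episode with states $s_h$ and actions $u_h$, the variable

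$$\Big(\prod_{h\le n}A\,\pi(u_h\mid s_h)\Big)\cdot\frac1H\sum_{h\le n+1}\mathbf 1\{s_h\in B_\nu\}$$

has mean $\rho'_\pi(B_\nu)\le1$. It lies in $[0,A^n]$, so its second moment is at most $A^n$. By Bernstein's inequality and a union bound, the stated number of episodes estimates all these means within $\kappa$ with probability $1-\delta$.

Let $\hat\pi$ minimize the estimate of $\max_\nu\{\rho'_\pi(B_\nu)-\rho_E(B_\nu)\}$. The true value is at most zero for the expert, and hence at most $2\kappa$ for $\hat\pi$. The measure $\rho_{\hat\pi}-\rho'_{\hat\pi}$ has mass $1-(n+1)/H$. Taking $\nu=\rho_{\hat\pi}$ gives

$$\mathrm{TV}(\rho_{\hat\pi},\rho_E)=\rho_{\hat\pi}(B_\nu)-\rho_E(B_\nu)\le1-\frac{n+1}H+2\kappa.\qquad∎$$

### C.3 PROOF OF THEOREM 4

By assumption, the $n$ sequences $(w_{\tau+j})_{\tau\ge0}$ for $j=2,\dots,n+1$ are linearly independent. The linear map $\lambda\mapsto(a_2,\dots,a_{n+1})$ on finitely supported sequences is therefore onto $\mathbb R^n$. Choose a preimage of $(0,\dots,0,1)$ and rescale it so that $\sum_\tau|\lambda_\tau|=1$. Then (3) holds. Apply Appendix C.1 with $L=1$ and $\epsilon=|a_{n+1}|/4$, which does not depend on $A$. ∎

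## D PROOFS OF THEOREM 3 AND COROLLARY 1

If $\bar\rho$ or members of $\mathcal D$ put mass outside $\mathcal S$, extend the kernel and the policies there arbitrarily.

### D.1 PROOF OF LEMMA 3 (FILLING INEQUALITY)

For any distribution $\nu$ and any set $B$, the identity $\mathcal T_\pi\rho_\pi=\rho_\pi$ gives

$$\mathcal T_\pi\nu(B)\le\rho_\pi(B)+\mathrm{TV}(\nu,\rho_\pi)\le\nu(B)+2\,\mathrm{TV}(\nu,\rho_\pi).\tag{5}$$

Put $e=\mathrm{TV}(\nu,\bar\rho)$ and $B=B_\nu$, so that $\bar\rho(B)+\nu(B^c)=|\nu\wedge\bar\rho|=1-e$. By monotonicity, $\mathcal T_\pi(\xi\wedge\nu)$ is at most $\mathcal T_\pi\xi$ on $B$ and at most $\mathcal T_\pi\nu$ on $B^c$. Taking total masses and using (5),

$$1-\gamma+\gamma\,|\xi\wedge\nu|\le1-e+\big[\mathcal T_\pi\xi(B)-\bar\rho(B)\big]+2\,\mathrm{TV}(\nu,\rho_\pi).$$

Since $\xi\le\bar\rho$, the minimum of $\xi$ and $\nu\wedge\bar\rho$ is $\xi\wedge\nu$, and their maximum is $\xi'$. Hence $|\xi\wedge\nu|=1-e-(|\xi'|-|\xi|)$. Substituting this gives (2). ∎

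### D.2 AUXILIARY RESULTS

We use two published results.

*Hellinger estimation* (Birgé, 2006; Baraud, 2011). There is an absolute constant $C_0$ such that every finite set $\mathcal D$ admits an estimator $\hat\nu\in\mathcal D$ with the following guarantee. Given $K$ independent samples from any distribution $\rho$, with probability at least $1-\delta'$,

$$D_H^2(\hat\nu,\rho)\le C_0\Big(\min_{\nu\in\mathcal D}D_H^2(\nu,\rho)+\frac{\log(2|\mathcal D|/\delta')}K\Big).$$

*Freedman's inequality* (Freedman, 1975). Let $(M_j)$ be a martingale started at zero, with increments bounded by $b$ in absolute value and predictable quadratic variation $V_j$. For $v,\ell>0$,

$$\Pr\big(\exists j:\ |M_j|\ge\sqrt{2v\ell}+b\ell\ \text{ and }\ V_j\le v\big)\le2e^{-\ell}.$$

### D.3 PROOF OF THEOREM 3

Write $\rho_r=\rho_{\pi_r}$, and define

$$\chi^2=C_0\Big(\eta^2+\frac\ell K\Big),\qquad \kappa_0=2\chi\sqrt R+R\chi^2,$$

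$$\kappa=\kappa_0+3\sqrt{\frac{A\ell}K}+\frac{A\ell}K,\qquad \Delta=2(\eta+\kappa+\chi).$$

Our choices give $R\chi^2\le C_0(C^{-2}+C^{-1})\epsilon^2/H^2$ and $A\ell/K\le\epsilon^2/(CH^2)$. For a large enough absolute constant $C$, we therefore have $\Delta\le\epsilon/(4H)$, and in particular $\kappa_0\le1$.

**The fitted occupancies.** Apply the Hellinger guarantee in each round, conditionally on the past, with $\delta'=\delta/(2R)$. With probability at least $1-\delta/2$, we have $D_H(\nu_r,\rho_r)\le\chi$ for all $r$. Call this event $\mathcal E$.

Let $m_r=\int g_r\,d\nu_r=|\xi_r|-|\xi_{r-1}|$. Since $\xi_r\le\bar\rho$, we have $\sum_rm_r\le1$. On $\mathcal E$, Cauchy–Schwarz and $0\le g_r\le1$ give

$$\int g_r\,d|\nu_r-\rho_r|\le\chi\,\big\|g_r(\sqrt{\nu_r}+\sqrt{\rho_r})\big\|_2\le\chi\,(2\sqrt{m_r}+\chi).$$

Summing over the rounds yields

$$\sum_{r\le R}\int g_r\,d|\nu_r-\rho_r|\le\kappa_0,\qquad\text{and hence}\qquad\sum_{r\le R}\int g_r\,d\rho_r\le2.\tag{6}$$

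**The estimated objective.** Fix $\pi\in\Pi$ and $B=B_\nu$ with $\nu\in\mathcal D$. Both $g_r$ and $\rho_r$ are determined before $\mathcal Z_r$ is drawn. For a triple in $\mathcal Z_r$, the term $g_r(s)A\pi(a\mid s)\mathbf 1\{s'\in B\}/K$ lies in $[0,A/K]$. Its conditional mean is $K^{-1}\int g_r(s)P_\pi(s,B)\,d\rho_r(s)$, and its conditional second moment is at most $AK^{-2}\int g_r\,d\rho_r$.

Center these terms and add them in the order in which they are drawn. By (6), on $\mathcal E$ the resulting martingale has predictable variation at most $2A/K$. By Freedman's inequality, outside an event of probability $2e^{-\ell}$, all its partial sums are at most $2\sqrt{A\ell/K}+A\ell/K$ in absolute value on $\mathcal E$.

Since $\xi_r=\sum_{i\le r}g_i\nu_i$, (6) also shows that the conditional means through round $r$ add up to within $\kappa_0$ of $\xi_rP_\pi(B)$. Hoeffding's inequality gives $|\hat\mu(B)-\mu(B)|\le\sqrt{\ell/K}$ except with probability $2e^{-\ell}$. Take a union bound over $(\pi,\nu)$. With probability at least $1-\delta$, the event $\mathcal E$ holds and

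$$\big|\widehat{\mathcal T}_r(\pi,B_\nu)-\mathcal T_\pi\xi_r(B_\nu)\big|\le\kappa\qquad\text{for all }0\le r\le R,\ \pi\in\Pi,\ \nu\in\mathcal D.\tag{7}$$

We work on this event from now on.

**Progress in each round.** By monotonicity and (5), the expert satisfies $\mathcal T_{\pi_E}\xi_{r-1}(B)\le\mathcal T_{\pi_E}\bar\rho(B)\le\bar\rho(B)+2\eta$ for every set $B$. The choice of $\pi_r$ and (7) then give

$$\mathcal T_{\pi_r}\xi_{r-1}(B_\nu)-\bar\rho(B_\nu)\le2\eta+2\kappa\qquad\text{for all }\nu\in\mathcal D.$$

Put $e_r=\mathrm{TV}(\nu_r,\bar\rho)$, and let $z_r=1-|\xi_r|\ge0$ be the unfilled mass. Lemma 3 with $\nu=\nu_r$ gives

$$(1-\gamma)\,e_r\le\gamma\,(z_{r-1}-z_r)+\Delta.\tag{8}$$

Since $\xi_r\ge\nu_r\wedge\bar\rho$, we have $z_r\le e_r$. So (8) implies $z_r\le\gamma z_{r-1}+\Delta$. As $z_0=1$ and $1-\gamma\ge1/H$, it follows that

$$z_{R-H}\le\gamma^{R-H}+H\Delta\le\epsilon/4+H\Delta.$$

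Now sum (8) over the last $H$ rounds:

$$\min_re_r\le(1-\gamma)\sum_{r>R-H}e_r\le z_{R-H}+H\Delta\le\epsilon/4+2H\Delta.$$

The returned policy attains this minimum. By the triangle inequality,

$$\mathrm{TV}(\rho_{\hat\pi},\rho_E)\le\epsilon/4+2H\Delta+\chi+\eta\le\epsilon/4+3H\Delta\le\epsilon.\qquad∎$$

### D.4 PROOF OF COROLLARY 1

For discounted weights, combine Proposition 1 with Theorem 3 at $\eta=0$.

For time-stamped states, Proposition 1 gives the expert's sequence $(\rho_{E,h})_{h\le H}$. It also gives a list of at most $|\mathcal F|$ sequences that contains $(\rho_{\pi,h})_{h\le H}$ for every $\pi\in\Pi$. Add an absorbing state $\bot$ after step $H$, and take $\gamma=1-1/H$. One episode of the original MDP simulates one episode of this extended MDP. The discounted occupancy of the extended MDP is

$$\tilde\rho_\pi=\frac1H\sum_{h\le H}\gamma^{h-1}\rho_{\pi,h}\otimes\delta_h+\gamma^H\delta_\bot .$$

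This is a known function of the sequence, so Theorem 3 applies with $\eta=0$. Since $\gamma^{H-1}\ge1/3$,

$$\mathrm{TV}(\rho_\pi,\rho_E)\le\frac1H\sum_{h\le H}\mathrm{TV}(\rho_{\pi,h},\rho_{E,h})\le3\,\mathrm{TV}(\tilde\rho_\pi,\tilde\rho_E).$$

Running Algorithm 1 at accuracy $\epsilon/3$ completes the proof. ∎
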